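# Explicit Homogeneous Neural Networks: How Smooth Can They Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous artificial neural network (ANN) normalizes its input by a homogeneous norm. The canonical norm is smooth but implicit, while the usual explicit norms may lose smoothness. This paper determines when both properties can be had. For a linear dilation $e^{sG}$, explicit homogeneous norms and explicit homogeneous universal approximators of nonzero degree exist in every finite smoothness class. They exist in $C^\infty$ if and only if $G$ is diagonalizable over $\mathbb C$. They can be analytic if and only if, in addition, the real parts of the eigenvalues are commensurable. The negative results cover networks of any finite depth with semialgebraic operations and piecewise Liouvillian activations, including all the standard ones.

## 1 Introduction

### 1.1 State of the art

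Polyakov [1, Theorem 3] proved that continuous functions, homogeneous of degree $\nu$ with respect to a linear dilation $\mathbf d$, are approximated globally by the networks

$$h_\epsilon(x)=\|x\|_{\mathbf d}^{\nu}\,C\sigma\big(A\,\mathbf d(-\ln\|x\|_{\mathbf d})x+b\big).\tag{1}$$

Here $\sigma$ is a continuous non-polynomial activation and $\|\cdot\|_{\mathbf d}$ is any homogeneous norm. Other homogeneous architectures are studied in [5], [6].

Formula (1) describes a feedforward network only if the norm itself is given by a formula. The canonical norm [2] is instead the solution $\rho$ of $\|\mathbf d(-\ln\rho)x\|=1$. For a suitable Euclidean norm it is analytic away from the origin, but its evaluation generally needs a root finder. For this reason, explicit substitutes are designed in [1, Example 3] and [2, Chapter 8].

For $G=\operatorname{diag}(r_i)$, the classical norm $(\sum|x_i|^{p/r_i})^{1/p}$ has any prescribed finite smoothness when $p$ is large. It is analytic when all $p/r_i$ are even integers (see [2], [3] for background). For a planar Jordan block, a non-Lipschitz formula appears in [4]. This suggests the following question.

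> *For which dilations can a universal homogeneous network be both explicit and smooth?*

The closest impossibility results known to us concern individual functions of one variable. Rosenlicht's theorem [7] implies that the Lambert function is not Liouvillian [8]. Van den Dries, Macintyre and Marker [9] showed that the inverse of $\ln t\cdot\ln\ln t$ is not even asymptotic to a composition of exponentials, logarithms and semialgebraic functions.

Here all smooth homogeneous norms must be excluded together. Moreover, a network may contain flat cutoffs, oscillating terms and infinitely many analytic pieces. Counting parameters does not help, since a fixed architecture with $\sin$ and $\arcsin$ already approximates every continuous function on a cube [10].

### 1.2 Basic idea of the obstruction

Let $\mathbf d(s)x=e^s(x_1+sx_2,\,x_2)$. For $x_2>0$, a homogeneous function of degree one has the form
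$$h(x)=x_2F(x_1/x_2-\ln x_2).$$
A smooth norm requires $tF(1/t-\ln t)$ to be smooth and nonzero at $t=0$. The choice $F(u)=u$ leaves a term $t\ln t$, and $F(u)=u-\ln u$ leaves $t^2\ln t$. The Lambert function $F(u)=W(e^u)$ cancels all logarithms.

We show that an explicit formula can cancel them to any finite order, but not to all orders. The main step is to prove that the Taylor series of a smooth explicit function is Liouvillian, even at a point where every part of its formula is singular.

### 1.3 Contributions

- The best smoothness, away from the origin, of explicit homogeneous norms and universal approximators is found for every linear dilation (Theorem 1):

| Generator $G$ | Attainable | Not attainable |
|---|---|---|
| diagonalizable, commensurable real parts | analytic | – |
| diagonalizable, incommensurable real parts | $C^\infty$ | analytic |
| not diagonalizable | $C^k$ for each finite $k$ | $C^\infty$ |

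- A norm of class $C^k$ is built from $O(\ln k)$ elementary operations (Proposition 1). For a non-diagonalizable generator, no fixed architecture works for all $k$, whatever its weights (Theorem 2).

### 1.4 Structure of the paper

Section 2 contains the definitions. Section 3 gives the classification and the constructions. The obstructions are proved in Section 4 and illustrated in Section 5.

### 1.5 Notation

We write $\mathbb R^n_0=\mathbb R^n\setminus\{0\}$ and denote the real analytic class by $C^\omega$. Diagonalizability is over $\mathbb C$. Positive numbers are commensurable if their ratios are rational. The ring generated over $\mathbb C[x]$ by $h$ and all its partial derivatives is $\mathbb C[x]\{h\}$. Vector fields are identified with derivations.

## 2 Generalized Homogeneity and Explicit Functions

### 2.1 Homogeneous norms

Throughout, $\mathbf d(s)=e^{sG}$, where all eigenvalues of $G\in\mathbb R^{n\times n}$ have positive real parts. A function on $\mathbb R^n_0$ is *homogeneous of degree $\nu$* if $h(\mathbf d(s)x)=e^{\nu s}h(x)$. Where it is differentiable, it satisfies the Euler identity
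$$Xh=\nu h,\qquad X=\textstyle\sum_i(Gx)_i\partial_i .$$

A *homogeneous norm* is an even, positive, continuous homogeneous function of degree one, extended by zero at the origin. Any two are equivalent [1]. Smoothness of a homogeneous function refers to $\mathbb R^n_0$ unless stated otherwise.

### 2.2 Explicit functions

**Definition 1.** A function $\sigma:\mathbb R\to\mathbb R$ is a *Liouvillian activation* if finitely many points cut $\mathbb R$ into open intervals, on each of which $\sigma$ is analytic and belongs to a field $\mathbb C(t,f_1,\dots,f_m)$ of the following kind. The $f_i$ are complex-valued analytic functions on the interval. Each $f_i$ either is algebraic over $\mathbb C(t,f_1,\dots,f_{i-1})$ or satisfies $f_i'=af_i+b$ with $a,b$ in that field.

Examples are ReLU, sigmoid, $\tanh$, softplus, SiLU, GELU, real powers, $\exp$, $\ln$, $\sin$, $\cos$ and $\arcsin$. Partially defined operations are extended by zero.

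**Definition 2.** A *gate* is a Liouvillian activation or a semialgebraic function $\mathbb R^m\to\mathbb R$. An *architecture* is a finite list of gates, each applied to inputs $x_i$, real weights, or outputs of earlier gates. A function is *explicit* if it is the last output of an architecture for some values of the weights.

Gates need not be continuous. They include division, case distinctions and roots of polynomials of any fixed degree. Intermediate outputs need not be homogeneous or smooth.

Our constructions use only the *elementary gates*: arithmetic, $\exp$, $\ln$, $\sin$, $\cos$, and selection of one of two numbers according to the sign of a third.

## 3 Explicit Homogeneous ANNs

### 3.1 Explicit universal approximation theorem

**Theorem 1.** *Let $\nu\ne0$ and $k\in\{0,1,2,\dots,\infty,\omega\}$, and fix a homogeneous norm $\|\cdot\|_{\mathbf d}$. The following claims are equivalent.*

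1. *There is an explicit homogeneous norm of class $C^k$.*
2. *For every continuous homogeneous $h$ of degree $\nu$ and every $\epsilon>0$, there is an explicit homogeneous $h_\epsilon\in C^k$ of degree $\nu$ such that*
$$|h(x)-h_\epsilon(x)|\le\epsilon\|x\|_{\mathbf d}^\nu,\qquad x\in\mathbb R^n_0 .$$
3. *One of the following holds:*
   - *$k$ is finite;*
   - *$k=\infty$ and $G$ is diagonalizable;*
   - *$k=\omega$, $G$ is diagonalizable, and the real parts of its eigenvalues are commensurable.*

*When these claims hold, elementary gates suffice.*

*Proof.* 1)⇒2). Use the given norm and the sigmoid activation in (1). The entries of $\mathbf d(s)$ are analytic and are computed from $s$ by elementary gates. Hence (1) is explicit and of class $C^k$. The estimate follows from [1, Theorem 3] and the equivalence of norms.

2)⇒3). Approximating $\|x\|_{\mathbf d}^\nu$ with $\epsilon=1/2$ gives an explicit homogeneous $C^k$ function of degree $\nu$ without zeros. Theorems 2 and 3 below give the conditions on $G$.

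3)⇒1). This is Proposition 1. ∎

### 3.2 Construction of explicit norms

**Proposition 1.** *Under claim 3) of Theorem 1, elementary gates compute a homogeneous norm of class $C^k$. For finite $k$, at most $c_n\ln(k+2)$ gates are needed, where $c_n$ depends only on $n$.*

*Proof.* In real Jordan coordinates, $\mathbb R^n$ is a direct sum of blocks $\mathbb F^m$, with $\mathbb F=\mathbb R$ or $\mathbb C$. On each block,
$$(Gz)_i=\lambda z_i+z_{i+1},\qquad z_{m+1}=0,\qquad r=\operatorname{Re}\lambda>0 .$$

*Diagonalizable generators.* If $m=1$, then $|z|^{1/r}$ is an analytic norm on the block. Suppose all blocks have $m=1$ and commensurable real parts $r_j$. Choose $p>0$ with all $p/r_j$ even integers. Then $(\sum_j|z_j|^{p/r_j})^{1/p}$ is an analytic norm.

Put $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. The smooth function
$$\chi(t)=\frac{\psi(t-1)}{\psi(t-1)+\psi(2-t)}$$
equals $0$ for $t\le1$ and $1$ for $t\ge2$. Given $C^k$ norms $a,b$ on two summands, with $k\le\infty$, consider
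$$b+(a-b)\,\chi\Big(\frac{3a}{a+b}\Big).\tag{2}$$
It lies between $a$ and $b$, equals $b$ when $a\le b/2$, and equals $a$ when $b\le a/2$. It is therefore a $C^k$ norm on the direct sum. This settles $k=\infty$ and reduces the case of finite $k$ to a single block.

*Jordan blocks.* We use induction on $m$. Let $m\ge2$ and $y=(z_2,\dots,z_m)$. Let $\varrho(y)$ be the norm already constructed for the smaller block, and put $\tau_0=\ln\varrho$. We have
$$(\mathbf d(-s)z)_1=e^{-\lambda s}\big(z_1+\ell(s,y)\big),\qquad \ell(s,y)=\sum_{i=1}^{m-1}\frac{(-s)^i}{i!}z_{i+1}.$$
Define
$$a(z)=|z_1+\ell(\tau_0,y)|^{1/r},\qquad \tau_1=\ln a,$$
where the term $\ell$ is zero at $y=0$. For $y\ne0$ we have $a=\varrho\,|(\mathbf d(-\tau_0)z)_1|^{1/r}$, so $a$ is homogeneous of degree one. For $j\ge1$ put
$$\tau_{j+1}=\tau_j+\frac{\ln|\pi_1|}{r+\operatorname{Re}(\pi_2/\pi_1)},\qquad \pi=\mathbf d(-\tau_j)z.\tag{3}$$
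Wherever they are defined, these functions satisfy
$$\tau_j(\pm\mathbf d(s)z)=\tau_j(z)+s.\tag{4}$$

Formula (3) is Newton's method for the equation $\ln|(\mathbf d(-s)z)_1|=0$. Near the compact set $Z=\{|z_1|=1,\ y=0\}$, this equation has a simple analytic root $\tau_*(z)$, equal to $r^{-1}\ln|z_1|$ at $y=0$. Hence the errors $e_j=\tau_j-\tau_*$ obey
$$e_{j+1}=e_j^2\,\Psi(e_j,z),\tag{5}$$
with $\Psi$ analytic near $\{0\}\times Z$. We show that each step doubles the order of the singular part.

Write $u\in\mathcal S^b$ if, near $Z$ and for $y\neq0$, the function $u$ is $C^k$ and, for some $C$,
$$|\partial^\alpha u|\le C|y|^{b-|\alpha|}\,\big|\ln|y|\big|^{C},\qquad|\alpha|\le k.$$
The product rule gives $\mathcal S^b\mathcal S^{b'}\subset\mathcal S^{b+b'}$. By the chain rule, a smooth function of $z$ and of elements of $\mathcal S^1$ belongs to $\mathcal S^0$.

On the $y$-space, $\|\mathbf d(s)\|\le Ce^{rs}(1+|s|)^m$ for all real $s$. For $s=\tau_0(y)$, the point $\mathbf d(-s)y$ lies in the compact set $\{\varrho=1\}$. Thus $|y|\le Ce^{rs}(1+|s|)^m$. For small $y$ we have $s<0$, and it follows that
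$$|s|\le C\big|\ln|y|\big|,\qquad\|\mathbf d(-s)\|\le C|y|^{-1}\big|\ln|y|\big|^{2m}.$$
Differentiating $\tau_0(\cdot)=s+\tau_0(\mathbf d(-s)\,\cdot)$ with $s$ fixed now gives $\tau_0\in\mathcal S^0$. Consequently $\ell(\tau_0,y)\in\mathcal S^1$, the function $a$ is continuous, and
$$e_1=r^{-1}\ln|1+\ell(\tau_0,y)/z_1|+\big(r^{-1}\ln|z_1|-\tau_*\big)\in\mathcal S^1 .$$

By (5), $e_{j+1}\in\mathcal S^{2^j}$, and $e_{j+1}=0$ at $y=0$. Take the least $j$ with $2^j>k$. The derivatives of $e_{j+1}$ of order at most $k$ tend to zero as $y\to0$, and those of order less than $k$ are $o(|y|)$. Hence $\tau_{j+1}$ is $C^k$ near $Z$. By (4), it is $C^k$ on an open $\mathbf d$-invariant set $U\supset\{y=0,\ z_1\ne0\}$.

It remains to glue. The function $\theta=\varrho/(\varrho+a)$ is continuous and $\mathbf d$-invariant away from the origin. It vanishes exactly at $y=0$ and is $C^k$ where $0<\theta<1$. Every nonzero orbit meets the Euclidean unit sphere, so compactness gives $\eta\in(0,1/3)$ with $\{\theta<3\eta\}\subset U$. Then
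$$\exp\big(\chi(\theta/\eta)\,\tau_0+(1-\chi(\theta/\eta))\,\tau_{j+1}\big)$$
is a homogeneous norm of class $C^k$. Each induction step adds $O_n(\ln(k+2))$ gates. ∎

## 4 Obstructions to Smoothness

### 4.1 Liouvillian rings

A *differential ring* here is a commutative $\mathbb C$-algebra with finitely many commuting $\mathbb C$-linear derivations. The symbol $\delta$ denotes any one of them, and $\delta^\alpha$ denotes a product of them.

A *tower* is a chain of differential fields $\mathbb C=L_0\subset\dots\subset L_m$ in which $L_i$ is an algebraic closure of $L_{i-1}(\zeta_i)$, the element $\zeta_i$ is transcendental over $L_{i-1}$, and
$$\delta\zeta_i\in L_{i-1}\zeta_i+L_{i-1}\quad\text{for all }\delta.$$
New constants are allowed. A differential domain is called *Liouvillian* if it embeds in the top field of a tower. Its fraction field and its differential subrings are then Liouvillian too.

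A ring containing $\mathbb C[x]$ that is Liouvillian for the partial derivatives is also Liouvillian for any finite commuting family of linear vector fields. Indeed, triangularize the family over $\mathbb C$, adjoin the corresponding linear coordinates first, and then adjoin the old generators, omitting those that have become algebraic.

The first lemma allows us to discard flat terms. Its first step adapts the degree and weight argument behind the low power theorem of Ritt and Levi [11].

**Lemma 1.** *If $R$ is Liouvillian and $\mathfrak p$ is a prime differential ideal, then $R/\mathfrak p$ is Liouvillian.*

*Proof.* Since $R$ has finite transcendence degree, its chains of primes have bounded length. It suffices to treat a minimal nonzero prime differential ideal $\mathfrak p$. After localization, $R$ is local and its only prime differential ideals are $0$ and the maximal ideal $\mathfrak p$. Fix $0\neq S\in\mathfrak p$ and put $K=\operatorname{Frac}R$.

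*Step 1: $S$ is not a unit of $R_1=R[\delta^\alpha S/S:\alpha]$.* Let $I(d,w)$ be the ideal of $R$ generated by the products $\delta^{\alpha_1}S\cdots\delta^{\alpha_d}S$ of weight $\sum|\alpha_i|\le w$. If $1/S\in R_1$, clearing denominators gives $S^p\in I(p+1,c)$ for some positive integers $p,c$. Hence
$$\delta^\alpha(S^p)\in I(p+1,c+|\alpha|).$$

Let $[Y^p]$ be the differential ideal generated by $Y^p$ in the ring of differential polynomials over $\mathbb Q$. Its radical is differential, so it contains all $\delta^\alpha Y$. A monomial of degree $d$ and weight at most $cd$ has at least $d/2$ factors of order at most $2c$. For a sufficiently large fixed $d$, every such monomial therefore belongs to $[Y^p]$.

The generators $\delta^\alpha(Y^p)$ are homogeneous in both degree and weight. So the monomial equals $\sum m_\alpha\delta^\alpha(Y^p)$, where $m_\alpha$ has degree $d-p$ and weight at most $cd-|\alpha|$. Substituting $S$ gives
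$$I(d,cd)\subset I(d+1,c(d+1))\subset\mathfrak p\,I(d,cd).$$
The last inclusion follows by splitting off a factor of highest order. But $I(d,cd)$ is finitely generated and contains $S^d\ne0$. This contradicts Nakayama's lemma.

*Step 2: a valuation centered at $\mathfrak p$.* By Step 1, there is a valuation $v$ of $K$, nonnegative on $R_1$, with $v(S)>0$. For $f\in R$ define
$$v_0(f)=\sup\{t\in\mathbb Q:v(f)\ge t\,v(S)\}\in[0,\infty],\qquad \mu(f)=\inf_\alpha v_0(\delta^\alpha f).$$
Both functions satisfy the ultrametric inequality, and $v_0$ is additive on products.

The function $\mu$ is additive on products as well. It is the limit, as $\epsilon\downarrow0$, of $\min_\alpha(v_0(\delta^\alpha f)+\epsilon|\alpha|)$. These minima are additive by Gauss's argument: when they are finite, the lexicographically largest minimizing indices of two factors give a unique term of least value in the Leibniz formula.

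Thus $\{\mu=\infty\}$ and $\{\mu>0\}$ are prime differential ideals. Since $\mu(S)=1$, they are $0$ and $\mathfrak p$. So $\mu$ extends to a valuation of $K$ with $\mu(\delta f)\ge\mu(f)$, and $R/\mathfrak p$ embeds in its differential residue field.

*Step 3: extension to the tower.* Call a valuation, trivial on $\mathbb C$, *small* if its maximal ideal $\mathfrak m$ is stable under every $\delta$. Its valuation ring $\mathcal O$ is then stable too. Otherwise some $f\in\mathcal O$ would have $g=1/\delta f\in\mathfrak m$, giving $1=\delta(fg)-f\delta g\in\mathfrak m$.

We use the following result of Aschenbrenner, van den Dries and van der Hoeven [12, Proposition 6.2.1], applied to each derivation: *in residue characteristic zero, every extension of a small valuation to an algebraic field extension is small.*

A small valuation of a field $F$ also has a small extension to $F(\zeta)$ if $\zeta$ is transcendental and $\delta\zeta\in F\zeta+F$. Indeed, $t=1/\zeta$ satisfies $\delta t\in tF[t]$. So evaluation $F[t]_{(t)}\to F$ at $t=0$ is a differential homomorphism, and the preimage of $\mathcal O$ is the required valuation ring.

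Embed $K$ in the top field $L_m$ of a tower. Adjoin $\zeta_1,\dots,\zeta_m$ to $K$ successively, taking algebraic closures in between. This extends $\mu$ to a small valuation of $L_m$, which we denote by $v$.

*Step 4: the residue fields form a tower.* The residue fields $\bar L_i$ are algebraically closed, and $\bar L_0=\mathbb C$. Suppose $\bar L_i\ne\bar L_{i-1}$, and write $F=L_{i-1}$ and $\zeta=\zeta_i$. Then the residue field of $F(\zeta)$ is larger than $\bar F$.

Suppose some $v(\zeta-\beta)$, with $\beta\in F$, lay outside the divisible group $v(F^*)$. The nonzero terms of any polynomial in $\zeta-\beta$ would have distinct values, and no new residues would arise. This is excluded. So every nonzero element of $F(\zeta)$ is an element of $F$ times a product of factors $w^{\pm1}$, where
$$w=(\zeta-\beta)/\gamma,\qquad\beta,\gamma\in F,\qquad v(w)=0.$$
Some such $w$ has residue $\bar w\notin\bar F$, which is then transcendental over $\bar F$.

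It follows that $v(\sum c_jw^j)=\min v(c_j)$ for $c_j\in F$, and that $\bar L_i$ is an algebraic closure of $\bar F(\bar w)$. Finally, $\delta w=aw+b$ with $a,b\in F$, and $v(\delta w)\ge0$. Hence $v(a),v(b)\ge0$ and $\delta\bar w=\bar a\bar w+\bar b$. The distinct fields $\bar L_i$ thus form a tower containing $R/\mathfrak p$. ∎

The next lemma finds a logarithm or an exponential inside a Liouvillian field. Its first step is a version, for several derivations and possibly new constants, of a subfield theorem of Srinivasan [13].

**Lemma 2.** *Let $K$ be a Liouvillian field whose joint constants are $\mathbb C$. Let $E_1,\dots,E_l$ be some of its derivations, not all zero on $K$. Then there are $f\in K^*$ and $0\neq c\in\mathbb C^l$ such that*
$$E_jf=c_j\ \text{ for all }j,\qquad\text{or}\qquad E_jf=c_jf\ \text{ for all }j.\tag{6}$$

*Proof.* The common kernel $B$ of the $E_j$ is a proper differential subfield, algebraically closed in $K$.

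*Step 1: there is a finite-dimensional $B$-space $V$, with $B\subsetneq V\subset K$, stable under all derivations.* Suppose not. Embed $K$ in a tower, and let $M_i$ be the algebraic closure of $BL_i$ in $L_m$. The rings $K\otimes_BM_i$ are domains because the extension $K/B$ is regular.

We show by induction that these rings have no proper nonzero differential ideals. This is absurd for $i=m$, since multiplication $K\otimes_BL_m\to L_m$ has a nonzero kernel. For $i=0$ the ring is a field.

Assume the claim holds for $M=M_{i-1}$ and fails for $M_i$. Then $\zeta=\zeta_i$ is transcendental over $M$. Take a nonzero maximal differential ideal of $K\otimes_BM_i$. It is prime because the characteristic is zero. The fraction field of the quotient contains $M_i$ and, by the induction hypothesis, $A=K\otimes_BM$. The domain $K\otimes_BM_i$ is algebraic over $A[\zeta]$, so the ideal meets $A[\zeta]$ nontrivially. In the quotient, $\zeta$ is therefore algebraic over $F=\operatorname{Frac}A$.

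Let $p_j=\operatorname{Tr}_{F(\zeta)/F}\zeta^j$. If $\delta\zeta=a\zeta+b$ with $a,b\in M$, then
$$\delta p_j=jap_j+jbp_{j-1}.$$
Not all $p_j$ belong to $M$, since Newton's identities would then make $\zeta$ algebraic over $M$. The first $w=p_j\notin M$ satisfies $\delta w\in Mw+M$ for all $\delta$. Hence $\{q\in A:qw\in A\}$ is a nonzero differential ideal of $A$, and so $w\in A$.

Write $w=\sum f_j\otimes e_j$ with the $e_j$ linearly independent over $B$. Put $V=B+\sum Bf_j\ne B$. Then
$$\sum\delta f_j\otimes e_j=\delta w-\sum f_j\otimes\delta e_j\in V\otimes_BM.$$
Thus $\delta f_j\in V$, contrary to our supposition.

*Step 2: linear algebra on $V$.* The $E_j$ act on $V$ as commuting $B$-linear maps. In a basis, $\delta$ acts as the entrywise derivative plus a matrix $\Gamma$. The matrix $T$ of $E_j$ satisfies $\delta T=T\Gamma-\Gamma T$. So the traces of all its powers are joint constants, and its eigenvalues belong to $\mathbb C$. If some eigenvalue is nonzero, a common eigenvector gives the second alternative in (6).

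Otherwise the $E_j$ are nilpotent and have a nonzero common null vector in $V/B$. Then
$$\{(E_1f,\dots,E_lf):f\in V\}\cap B^l$$
is a nonzero $B$-space stable under all derivations. Choose a nonzero element $c$ of minimal support, with one entry equal to $1$. Its derivatives have smaller support and must vanish. Hence $c\in\mathbb C^l$, which gives the first alternative. ∎

### 4.2 Taylor series of explicit functions

**Lemma 3.** *For each architecture there is a set $\mathfrak a$ of differential polynomials over $\mathbb C[x]$ with the following properties.*

1. *For any weights, the output $h$ is analytic and satisfies $Q(h)=0$ for all $Q\in\mathfrak a$ on a dense open set.*
2. *If $p\in\mathbb R^n$ and $\hat h\in\mathbb C[[x-p]]$ satisfies $Q(\hat h)=0$ for all $Q\in\mathfrak a$, then $\mathbb C[x]\{\hat h\}$ is Liouvillian.*

*Proof.* Divide the domain of each gate into finitely many cells. For an activation, use the intervals and points of Definition 1. For a semialgebraic gate $g$, analytic cell decomposition [14] gives embedded analytic cells on which $g$ is analytic and satisfies $\Pi(u,g(u))=0$. Here the polynomial $\Pi$ depends on the cell, and $\Pi(u,\cdot)\not\equiv0$ at every point $u$ of the cell.

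A *piece* consists of values of the weights and an open ball on which the argument of each gate stays in one cell. All gate outputs are analytic on a piece.

For any weights, the balls of pieces have dense union. To see this, shrink a given ball gate by gate. At each stage, the preimages of the cells are finitely many locally closed sets covering the ball, so one has interior. Property 1) therefore holds if $\mathfrak a$ consists of the differential polynomials that annihilate the output on every piece.

Let $\hat h$ be as in 2), and let $\mathfrak q=\{Q:Q(\hat h)=0\}$. This is a prime differential ideal containing $\mathfrak a$. For $Q\notin\mathfrak q$, let $T_Q$ be the set of pieces on which $Q(h)\not\equiv0$. These sets are nonempty and satisfy $T_Q\cap T_{Q'}=T_{QQ'}$. Choose an ultrafilter containing all of them.

For each piece, take the field of fractions of complex-valued analytic functions on its ball. Let $\Omega$ be the ultraproduct of these differential fields, and let $h^*\in\Omega$ be the class of the outputs. By construction, $Q(h^*)=0$ implies $Q\in\mathfrak q$. So $\mathbb C[x]\{\hat h\}$ is a quotient of $\mathbb C[x]\{h^*\}$. By Lemma 1, it suffices to show that the latter ring is Liouvillian.

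We build a tower in an algebraic closure of $\Omega$. First adjoin the inputs and weights, whose derivatives are $0$ or $1$. For each subsequent gate, almost all pieces use the same cell and agree on whether the argument is constant. There are three cases.

- A semialgebraic gate has output algebraic over its arguments.
- An activation with constant argument has output with zero derivatives.
- For an activation with nonconstant argument $u$, composition with $u$ embeds the field of Definition 1 in $\Omega$. Each $f_i\circ u$ is algebraic over the preceding elements or satisfies
$$\partial_j(f_i\circ u)=\big((a\circ u)(f_i\circ u)+b\circ u\big)\,\partial_ju .$$

Each case requires only finitely many steps of a tower. ∎

### 4.3 Jordan blocks

A non-real Jordan block comes with its conjugate, so we treat two blocks together. In the variables $z_1,z_2,w_1,w_2$, consider the commuting vector fields
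$$E_1=z_1\partial_{z_1}+z_2\partial_{z_2},\quad E_2=w_1\partial_{w_1}+w_2\partial_{w_2},\quad N_1=z_2\partial_{z_1},\quad N_2=w_2\partial_{w_1},$$
and put $N=N_1+N_2$.

**Lemma 4.** *Let $\lambda,\kappa\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $X=\lambda E_1+\kappa E_2+N$. Suppose that $\hat h\in\mathbb C[[z_1-1,z_2,w_1-1,w_2]]$ has nonzero constant term, that $X\hat h=\nu\hat h$, and that $\mathbb C[z,w]\{\hat h\}$ is Liouvillian. Then $\nu=0$.*

*Proof.* Let $K$ be the kernel of $X$ in the fraction field of $\mathbb C[z,w]\{\hat h\}$. It is Liouvillian for $E_1,E_2,N_1,N_2$. These fields span the partial derivatives over $\mathbb C(z,w)$, so their joint constants are $\mathbb C$.

Every quotient of power series has a unique expansion $f=\sum_{j\ge j_0}f_j$. Here $f_j$ is a rational function of $(z_2,w_2)$, homogeneous of ordinary degree $j$, with coefficients in $\operatorname{Frac}\mathbb C[[z_1-1,w_1-1]]$. The fields $E_i$ preserve this degree, and $N$ raises it by one.

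Put $H=z_2\partial_{z_2}+w_2\partial_{w_2}$ and $q=z_1w_2-w_1z_2$. Then $Hf_j=jf_j$. The fields $E_1,E_2,N,H$ have determinant $\pm z_2w_2q$, so they are independent. The unique one-form taking the values $c_1,c_2,0,j$ on them is
$$\omega_{c,j}=(j-c_2)\frac{dz_2}{z_2}+(j-c_1)\frac{dw_2}{w_2}+(c_1+c_2-j)\frac{dq}{q}.$$
We now exclude both alternatives in (6).

Suppose $f\in K$ and $E_if=c_i$. Then $Nf$ is constant, so $Nf_0=0$ and $df_0=\omega_{c,0}$. The derivative of a rational function has zero residues. Taking residues at $z_2=0$ and at $w_2=0$ gives $c=0$.

Suppose $f\in K^*$ and $E_if=c_if$. Then $Nf=-(\lambda c_1+\kappa c_2)f$. Comparing lowest degrees gives $\lambda c_1+\kappa c_2=0$, and hence $Nf=0$. A nonzero component therefore satisfies $df_j/f_j=\omega_{c,j}$. The logarithmic derivative of a rational function has integer residues. Thus $c_1,c_2\in\mathbb Z$, and again $c=0$.

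By Lemma 2, the fields $E_1,E_2$ vanish on $K$, and hence so does $N$. Apply this to the power series $g=N\hat h/\hat h$, which lies in $K$ because $N$ commutes with $X$. Its components are polynomials in $z_2,w_2$, and $g_0=0$. A nonzero $g_j$ with $j\ge1$ would satisfy $dg_j/g_j=\omega_{0,j}$. It would be a constant multiple of $(z_2w_2/q)^j$, which is not a polynomial. Therefore $N\hat h=0$.

In degree one, this equation reads $z_2\partial_{z_1}\hat h_0+w_2\partial_{w_1}\hat h_0=0$. So $\hat h_0$ is a nonzero constant. The degree-zero part of $X\hat h=\nu\hat h$ gives $\nu=0$. ∎

**Theorem 2.** *Let $G$ be non-diagonalizable and $\nu\neq0$. There is a point $p\in\mathbb R^n_0$ with the following property. For every architecture there is a finite $k$ such that each homogeneous function of degree $\nu$ that is computed by this architecture and is $C^k$ near $p$ vanishes at $p$.*

*In particular, every explicit homogeneous $C^\infty$ function of degree $\nu$ vanishes at $p$.*

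*Proof.* There is a real invariant subspace $\mathbb F^2$ on which
$$G(z_1,z_2)=(\lambda z_1+z_2,\ \lambda z_2).$$
Here $\mathbb F=\mathbb R$ for real $\lambda$, and $\mathbb F=\mathbb C$ otherwise. Put $p=(1,0)$. Restrict the architecture to this subspace by adding linear gates, and take $\mathfrak a$ from Lemma 3.

Suppose that for every $k$ there is an output $h_k$ that is homogeneous of degree $\nu$, is $C^k$ near $p$, and has $h_k(p)\ne0$. Consider the conditions
$$t\,\hat h(p)=1,\qquad X\hat h=\nu\hat h,\qquad Q(\hat h)=0\quad(Q\in\mathfrak a)\tag{7}$$
as polynomial equations for a number $t$ and the coefficients of a formal series $\hat h$ at $p$.

If $Q\in\mathfrak a$ has order at most $k$, then $Q(h_k)$ vanishes near $p$, by continuity and Lemma 3. Every finite subsystem of (7) is therefore solved by $t=1/h_k(p)$ and the Taylor coefficients of $h_k$, for large $k$. So the equations generate a proper ideal in a polynomial ring in countably many variables. Such an ideal has a zero over $\mathbb C$ [15]. By Lemma 3, the resulting series $\hat h$ generates a Liouvillian ring.

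If $\lambda$ is not real, use the formal coordinates $z_i$ and $w_i=\bar z_i$, and put $\kappa=\bar\lambda$. If $\lambda$ is real, add two variables $w_1,w_2$ on which $\hat h$ does not depend, and put $\kappa=\sqrt{-1}$. This adds two steps to the tower.

In both cases $\lambda$ and $\kappa$ are independent over $\mathbb Q$, since $\operatorname{Re}\lambda>0$. Lemma 4 gives $\nu=0$, a contradiction. ∎

### 4.4 Incommensurable weights

**Theorem 3.** *Suppose that two eigenvalues of $G$ have real parts $r_1,r_2$ with $r_1/r_2\notin\mathbb Q$. Then every explicit analytic homogeneous function of degree $\nu\ne0$ has a zero in $\mathbb R^n_0$.*

*Proof.* Suppose $h$ has no zero. Restrict it to a real invariant subspace $V=\mathbb F_1\oplus\mathbb F_2$, with $\mathbb F_j\in\{\mathbb R,\mathbb C\}$, on which
$$G(z_1,z_2)=(\lambda_1z_1,\lambda_2z_2),\qquad\operatorname{Re}\lambda_j=r_j.$$
The set $V\setminus\{0\}$ is connected. By Lemma 3 and the identity theorem, the field $L=\operatorname{Frac}\mathbb C[x]\{h\}$ is Liouvillian.

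Let $E_j$ be the radial field generating $z_j\mapsto e^tz_j$. Equip $L$ with $E_1,E_2$ and the rotation fields of the complex factors. These fields commute and have joint constants $\mathbb C$. We have
$$X=r_1E_1+r_2E_2+\Theta,$$
where $\Theta$ generates the rotation $z_j\mapsto e^{it\operatorname{Im}\lambda_j}z_j$.

If $f\in L^*$ satisfies $\Theta f=\gamma f$ with $\gamma$ real, then $\gamma=0$. Indeed, start from a point where the numerator and denominator of $f$ are nonzero. Along its rotation orbit, $f$ is a nonzero multiple of $e^{\gamma t}$. But the orbit returns arbitrarily close to its starting point at arbitrarily large times.

Let $K=\ker X\subset L$, and suppose that $f\in K^*$ satisfies (6). For generic $(z_1,z_2)$, the function $\phi(t)=f(tz_1,z_2)$ is meromorphic along the whole real line, including $t=0$, and is not identically zero.

- The equation $t\phi'=c_1$ forces $c_1=0$.
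- The equation $t\phi'=c_1\phi$ forces $c_1\in\mathbb Z$.

The same holds for $c_2$. In the second alternative we also have $\Theta f=-(r_1c_1+r_2c_2)f$, so $r_1c_1+r_2c_2=0$. Thus $c=0$ in both cases.

By Lemma 2, $E_1$ and $E_2$ vanish on $K$. The analytic function $E_1h/h$ belongs to $K$, so it is constant along $t\mapsto(tz_1,z_2)$ when $z_2\ne0$. It vanishes at $t=0$. Hence $E_1h=0$, and likewise $E_2h=0$. The Euler identity becomes $\Theta h=\nu h$, which forces $\nu=0$. ∎

## 5 Examples

### 5.1 Example 1: A spiral dilation and its limit

Let $G=\begin{pmatrix}1&1\\-\eta^2&1\end{pmatrix}$. For $\eta\ne0$, the function $\sqrt{\eta^2x_1^2+x_2^2}$ is an explicit analytic homogeneous norm. For $\eta=0$, the canonical norm induced by the Euclidean norm solves
$$(x_1-x_2\ln\rho)^2+x_2^2=\rho^2 .$$

Explicit homogeneous networks of any prescribed finite smoothness approximate $\rho$ with arbitrarily small relative error. In contrast, every explicit homogeneous $C^\infty$ network of degree one has relative error exactly $1$ at the point $(1,0)$.

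### 5.2 Example 2: Homogeneous Lyapunov functions

Homogeneous control of degree $\mu<0$ for a chain of $n\ge2$ integrators uses
$$G=\operatorname{diag}(1-(n-1)\mu,\ \dots,\ 1-\mu,\ 1).$$
Formula (2) always gives an explicit $C^\infty$ norm. An explicit analytic norm exists exactly when $\mu$ is rational. For irrational $\mu$, Theorem 3 shows that no homogeneous Lyapunov function is both explicit and analytic on $\mathbb R^n_0$, whatever feedback is chosen.

For a non-diagonalizable generator, Theorem 2 gives the same conclusion with $C^\infty$ in place of analyticity. This applies even to $\dot x=-x$, which commutes with every linear dilation.

## 6 Conclusion

The generator of a linear dilation determines how smooth an explicit homogeneous universal approximator can be. Jordan blocks rule out infinite smoothness, incommensurable real parts rule out analyticity, and there are no other obstructions. In both obstructed cases, no analytic canonical norm is explicit, so its implicit definition cannot be replaced by a formula. Finite smoothness is always available at logarithmic cost.

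For a Jordan block and a fixed finite set of gates, Theorem 2 shows that the size of a $C^k$ norm must tend to infinity with $k$. The proof gives no rate, and it remains open whether $\ln k$ is the optimal order. Universal approximation in degree zero is not classified here.
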